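\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{notation}{Notation}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pe}{\mathcal{P}_{\varepsilon}}

\begin{document}

\title{A short derivation of the maximum bias of\\ the deepest scatter matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The deepest scatter matrix plays for multivariate dispersion the role that
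Tukey's median plays for location. Adrover and Ruiz recently found its maximum
bias curve and its breakdown point at the normal model, by computing and
optimizing the depth function under point mass contamination. We prove both
results in about a page, without computing that function. The extremal matrix is
a convex combination of the deepest matrix at the model and the rank one matrix
generated by the outlier, and this settles all directions at once. The argument
is self-contained and covers every level of contamination. As a separate
complement, we show that the curve is the same for every rule that breaks ties
among deepest matrices.
\end{abstract}

\section{Introduction}

The maximum asymptotic bias, which goes back to \citet{Huber1964}, records how
far a fraction $\eps$ of arbitrary contamination can move an estimator. Its slope
at the origin is the contamination sensitivity, and the level at which it becomes
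infinite is the breakdown point. Three contributions form the background of this
note: \citet{HeSimpson1993} gave lower bounds for the bias in general parametric
families; \citet{Adrover1998} found the maximum bias of M-estimators of a
dispersion matrix; \citet{ChenTyler2002} found that of Tukey's median.

Halfspace depth was proposed by \citet{Tukey1975}, and \citet{DonohoGasko1992}
studied the breakdown of its maximizer. Versions for scatter matrices are due to
\citet{Zhang2002}, \citet{ChenGaoRen2018} and \citet{PVB2018}. The deepest matrix
attains the minimax rate under contamination \citep{ChenGaoRen2018}, and
\citet{BocinecNagy2025} studied related error bounds for $\alpha$-symmetric
models.

The exact maximum bias of the deepest scatter matrix, and its breakdown point
$1/3$, are Theorems 2 and 1 of \citet{AR2025}. Theirs is the only earlier
derivation that we know of. Its difficult half is to show that the natural upper
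bound is attained. For this they derive a formula for the depth of an arbitrary
matrix under a point mass, evaluate it on a subclass by the Karush--Kuhn--Tucker
conditions and spherical coordinates, maximize a minimum of four terms, and bound
the depth of all remaining matrices by going through nine configurations of
eigenvectors. Two further limiting arguments give the breakdown point.

We replace these steps with two observations. Let $\beta I$ be the deepest matrix
at the model and let $\bx$ be the outlier. If $\Gamma$ is a convex combination of
$\beta I$ and $\bx\bx^t$, then $\bu^t\Gamma\bu$ lies between $\beta$ and
$(\bu^t\bx)^2$ for every unit vector $\bu$, which bounds the depth of $\Gamma$
from below. Directions close to a single $\bv$ with $(\bv^t\bx)^2=\beta$ give the
same bound from above, for all matrices. The curve, the extremal matrix and its
depth were found by \citet{AR2025}, and our contribution to them is the proof.
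The segment from $\beta I$ towards $\bx\bx^t$ is the analogue of the segment from
the center towards the outlier in the location problem of \citet{ChenTyler2002}.

Section 2 recalls scatter depth and Section 3 defines the bias. Section 4 obtains
the breakdown point and the maximum bias. Section 5, on which Section 4 does not
depend, extends both results to an arbitrary choice among deepest matrices. All
proofs are in the Appendix.

\section{Depth for scatter matrices: a review}

The location is known and equal to $\mathbf{0}$, and the dimension is $p\geq 2$.
(For $p=1$ the deepest estimator is the median of $X^2$, whose breakdown point is
$1/2$.) Let $\mathcal{E}$ be the set of symmetric positive definite $p\times p$
matrices, and let $\lambda_1(\Gamma)$ and $\lambda_p(\Gamma)$ be the largest and
smallest eigenvalues of $\Gamma\in\mathcal{E}$. For $\bu\neq\mathbf{0}$ put
\[
H^-(\Gamma,\bu)=\{\bz:(\bu^t\bz)^2\leq\bu^t\Gamma\bu\},\qquad
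H^+(\Gamma,\bu)=\{\bz:(\bu^t\bz)^2\geq\bu^t\Gamma\bu\}.
\]
We drop the arguments when they are clear. The depth of $\Gamma$ under a
distribution $P$ on $\mathbb{R}^p$ is
\[
D(\Gamma,P)=\inf_{\|\bu\|=1}
\min\left\{P\big(H^-(\Gamma,\bu)\big),\,P\big(H^+(\Gamma,\bu)\big)\right\}.
\]
The maximizers of $D(\cdot,P)$ over $\mathcal{E}$ are the \emph{deepest
matrices}, and $M(P)$ denotes the set of them.

\section{Maximum bias in the scatter model}

We work under the assumption of \citet{AR2025}:

\medskip
A1. The central distribution is $P_0=N_p(\mathbf{0},I)$.
\medskip

\noindent Any other nonsingular covariance matrix reduces to this one, because
the depth is unchanged when $\bX$ and $\Gamma$ are replaced by $V\bX$ and
$V\Gamma V^t$ with $V$ invertible. Under $P_0$, for every unit vector $\bu$, the
variable $(\bu^t\bX)^2$ has distribution function and median
\[
G(s)=2\Phi(\sqrt{s})-1,\qquad \beta=\{\Phi^{-1}(3/4)\}^2 .
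\]
Thus $P_0(H^-)=G(\bu^t\Gamma\bu)=1-P_0(H^+)$, and so $M(P_0)=\{\beta I\}$, with
depth $1/2$.

For $0\leq\eps<1$, let $\Pe$ consist of all mixtures $(1-\eps)P_0+\eps Q$, where
$Q$ is a distribution on $\mathbb{R}^p$. The explosion, implosion and overall
maximum biases are
\begin{equation}\label{bias}
B_E(\eps)=\sup\sqrt{\lambda_1(\Gamma)/\beta},\qquad
B_I(\eps)=\sup\sqrt{\beta/\lambda_p(\Gamma)},\qquad
B=\max\{B_E,B_I\},
\end{equation}
with suprema over $P\in\Pe$ and $\Gamma\in M(P)$. The breakdown point is
$\eps^*=\inf\{\eps:B(\eps)=\infty\}$.

The square roots in (\ref{bias}) give the scale on which the formula in Theorem 2
of \citet{AR2025} is written. For plain ratios of eigenvalues, as in their
Section 3, the curves below are to be squared. As in their derivation, any
deepest matrix may be used to attain the supremum. Section 5 shows that this
convention does not affect the answer.

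\section{Maximum bias of the deepest matrix through a convex combination}

The argument has three steps. We first confine the eigenvalues of every deepest
matrix to an interval. We next bound the depth of all matrices under a point
mass. Finally, we give a matrix that reaches this depth and has its extreme
eigenvalues at prescribed points of the interval.

\begin{notation}
Put $d=(1-\eps)/2$, $P_{\bx}=(1-\eps)P_0+\eps\delta_{\bx}$ and
\[
J_\eps=\big\{s>0:\ (1-\eps)\min\{G(s),1-G(s)\}+\eps\geq d\big\}.
\]
The inequality says that $|G(s)-1/2|\leq\eps/(1-\eps)$. Hence
$J_\eps=(0,\infty)$ if $\eps\geq1/3$, while for $\eps<1/3$ we have
$J_\eps=[a_\eps,b_\eps]$ with
\begin{equation}\label{ends}
\sqrt{a_\eps}=\Phi^{-1}\left(\frac{3-5\eps}{4(1-\eps)}\right),\qquad
\sqrt{b_\eps}=\Phi^{-1}\left(\frac{3-\eps}{4(1-\eps)}\right).
\end{equation}
\end{notation}

The first step is the usual comparison with the true parameter; see
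\citet{ChenTyler2002}, \citet{ChenGaoRen2018} and Lemma 6 of \citet{AR2025}.

\begin{lemma}\label{confine}
If $P\in\Pe$ and $\Gamma\in M(P)$, then all eigenvalues of $\Gamma$ belong to
$J_\eps$.
\end{lemma}

The next two statements correspond to Lemmas 5 and 3 of \citet{AR2025}. The
simplification lies in their proofs.

\begin{lemma}\label{cap}
If $\|\bx\|^2\geq\beta$, then $D(\Gamma,P_{\bx})\leq d$ for every
$\Gamma\in\mathcal{E}$.
\end{lemma}

\begin{lemma}\label{attain}
Let $a,b\in J_\eps$ with $a<\beta<b$, and let $\bx=(r,0,\dots,0)^t$ with
$r^2=\beta(b-a)/(\beta-a)$. Then $\mathrm{diag}(b,a,\dots,a)\in M(P_{\bx})$.
\end{lemma}

The two theorems of \citet{AR2025} can now be read off from the endpoints of
$J_\eps$.

\begin{theorem}\label{breakdown}
Each of $B_E(\eps)$ and $B_I(\eps)$ is finite if and only if $\eps<1/3$. In
particular, $\eps^*=1/3$.
\end{theorem}

\begin{theorem}\label{curve}
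For $0\leq\eps<1/3$ we have $B_E(\eps)=\sqrt{b_\eps/\beta}$ and
$B_I(\eps)=\sqrt{\beta/a_\eps}$. Hence
\[
B(\eps)=\max\left\{\frac{1}{\sqrt\beta}\,
\Phi^{-1}\left(\frac{3-\eps}{4(1-\eps)}\right),\
\frac{\sqrt\beta}{\Phi^{-1}\left(\frac{3-5\eps}{4(1-\eps)}\right)}\right\}.
\]
\end{theorem}

\begin{remark}\label{implosion}
\citet{AR2025} also observe that $B_I\geq B_E$, so that the contamination
sensitivity is $B'(0)=1/\{2\sqrt\beta\,\varphi(\sqrt\beta)\}$, where
$\varphi=\Phi'$. The Appendix includes a short proof of this too.
\end{remark}

\section{Maximum bias and the choice of a deepest matrix}

Under the contamination of Lemma \ref{attain}, the matrix $\beta I$ is deepest as
well, since its depth is at least $d$. In practice one reports a single element
of $M(P)$, such as its barycenter \citep{PVB2018,BocinecNagy2025}, and one might
hope that a good choice lowers the bias. It does not. Moving a small part of the
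point mass to a Cauchy distribution on a hyperplane forces all deepest matrices
to be nearly extremal.

\begin{lemma}\label{force}
Let $0<\eps<1/3$ and $a_\eps<a<\beta<b<b_\eps$. There is $P\in\Pe$ such that
every $A\in M(P)$ satisfies $\lambda_p(A)\leq\beta\leq\lambda_1(A)$ and
\[
\{\lambda_1(A)-\beta\}\{\beta-\lambda_p(A)\}\geq(b-\beta)(\beta-a).
\]
\end{lemma}

\begin{theorem}\label{selection}
The set $M(P)$ is nonempty whenever $P\in\Pe$ and $\eps<1/3$. Let $\hat\Gamma$ be
any rule that picks an element $\hat\Gamma(P)$ of each nonempty $M(P)$. Then
Theorems \ref{breakdown} and \ref{curve} remain true when the suprema in
(\ref{bias}) are restricted to $\Gamma=\hat\Gamma(P)$.
\end{theorem}

\section{Concluding remarks}

The maximum bias and the breakdown point of the deepest scatter matrix express
one fact: over the contamination neighborhood, the eigenvalues of the deepest
matrices fill exactly the interval $J_\eps$. Normality is used only in the
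explicit formulas and in Remark \ref{implosion}. The other proofs apply unchanged
to any spherical $P_0$ for which $G$ is continuous and strictly increasing on
$[0,\infty)$ with $G(0)=0$. In that case $\beta=G^{-1}(1/2)$, and $a_\eps$ and
$b_\eps$ are $G^{-1}\{1/2\mp\eps/(1-\eps)\}$. As in the theorems of
\citet{AR2025}, the location is assumed known throughout.

\section*{Appendix: Proofs}

\subsection*{A1\quad Proofs in Section 4}

\noindent\textbf{Proof of Lemma \ref{confine}.}
Since $P\geq(1-\eps)P_0$, we have $D(\Gamma,P)\geq D(\beta I,P)\geq d$. If $\bu$
is a unit eigenvector of $\Gamma$ with eigenvalue $s$, it follows that
\[
d\leq P(H^-)\leq(1-\eps)G(s)+\eps,\qquad
d\leq P(H^+)\leq(1-\eps)\{1-G(s)\}+\eps .
\]
Thus $s\in J_\eps$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{cap}.}
Let $\bu$ be a unit vector and put $q=(\bu^t\bx)^2$. If $\bu^t\Gamma\bu<q$, then
$\bx\notin H^-$ and $P_{\bx}(H^-)\leq(1-\eps)G(q)$. If $\bu^t\Gamma\bu>q$, then
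$\bx\notin H^+$ and $P_{\bx}(H^+)\leq(1-\eps)\{1-G(q)\}$. Therefore
\[
D(\Gamma,P_{\bx})\leq(1-\eps)\max\{G(q),1-G(q)\}
\]
whenever $\bu^t(\Gamma-\bx\bx^t)\bu\neq0$. This quadratic form is not identically
zero, because $\Gamma$ has rank $p\geq2$, so such $\bu$ are dense in the unit
sphere. By continuity the bound holds for every unit $\bu$. As $p\geq2$ and
$\|\bx\|^2\geq\beta$, some unit $\bu$ has $q=\beta$, and there the bound equals
$d$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{attain}.}
By the choice of $r$,
\begin{equation}\label{convex}
\Gamma:=\mathrm{diag}(b,a,\dots,a)
=\frac{a}{\beta}\,(\beta I)+\Big(1-\frac{a}{\beta}\Big)\bx\bx^t .
\end{equation}
So, for every unit $\bu$, the number $s=\bu^t\Gamma\bu$ lies between $\beta$ and
$(\bu^t\bx)^2$. Also $s\in[a,b]\subset J_\eps$. If
$\beta\leq s\leq(\bu^t\bx)^2$, then $\bx\in H^+$ and
\[
P_{\bx}(H^-)\geq(1-\eps)G(s)\geq d,\qquad
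P_{\bx}(H^+)=(1-\eps)\{1-G(s)\}+\eps\geq d .
\]
If $(\bu^t\bx)^2\leq s\leq\beta$, then $\bx\in H^-$ and
\[
P_{\bx}(H^+)\geq(1-\eps)\{1-G(s)\}\geq d,\qquad
P_{\bx}(H^-)=(1-\eps)G(s)+\eps\geq d .
\]
Hence $D(\Gamma,P_{\bx})\geq d$. Since $r^2>\beta$, Lemma \ref{cap} shows that
no matrix is deeper. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorems \ref{breakdown} and \ref{curve}.}
For $\eps=0$ we have $M(P_0)=\{\beta I\}$ and $a_0=b_0=\beta$. For $\eps>0$ the
point $\beta$ is interior to $J_\eps$, so Lemmas \ref{confine} and \ref{attain}
give
\[
\sup\lambda_1(\Gamma)=\sup J_\eps,\qquad \inf\lambda_p(\Gamma)=\inf J_\eps,
\]
over $P\in\Pe$ and $\Gamma\in M(P)$. These values are $\infty$ and $0$ if
$\eps\geq1/3$. Otherwise they are the finite positive numbers $b_\eps$ and
$a_\eps$ of (\ref{ends}). \hfill$\square$

\medskip
\noindent\textbf{Proof of Remark \ref{implosion}.}
For $\tau\geq0$ let
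$f(\tau)=\Phi(\sqrt\beta e^{\tau})+\Phi(\sqrt\beta e^{-\tau})$, so that
$f(0)=f(\infty)=3/2$. The derivative $f'(\tau)$ has the sign of
$2\tau-\beta\sinh2\tau$, which is first positive and then negative because
$0<\beta<1$. Hence $f\geq3/2$. Taking $e^\tau=\sqrt{\beta/a_\eps}$ and using
(\ref{ends}), we get
$\Phi(\beta/\sqrt{a_\eps})\geq3/2-\Phi(\sqrt{a_\eps})=\Phi(\sqrt{b_\eps})$, that
is, $B_I\geq B_E$. Differentiating $B_I$ at $0$ gives the sensitivity.
\hfill$\square$

\subsection*{A2\quad Proofs in Section 5}

\noindent\textbf{Proof of Lemma \ref{force}.}
Take $\bx$ and $\Gamma$ as in Lemma \ref{attain} and (\ref{convex}). Write
$\bx=\sqrt\beta\,\bv+\rho\,\bw$, with $\bv,\bw$ orthonormal and
$\rho=\sqrt{r^2-\beta}$. Put $\kappa=(1-a/\beta)\rho$ and
$\by=\sqrt\beta\,\bv+\kappa\,\bw$. Then (\ref{convex}) and the value of $r$ give
\[
\Gamma\bv=\sqrt\beta\,\by,\qquad \bv^t\Gamma\bv=\beta,\qquad
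0<\kappa<\rho,\qquad \beta\kappa^2=(b-\beta)(\beta-a).
\]

(i) \emph{The contamination.} The matrix $S=\Gamma-\by\by^t$ is positive
semidefinite by the Cauchy--Schwarz inequality, and $S\bv=\mathbf{0}$. Let $R$ be
the law of $\bY=\by+S^{1/2}\mathbf{Z}/Z_0$, where
$\mathbf{Z}\sim N_p(\mathbf{0},I)$ and $Z_0\sim N(0,1)$ are independent. Both $R$
and $\delta_{\bx}$ are carried by the hyperplane
$L=\{\bz:\bv^t\bz=\sqrt\beta\}$.

For a unit vector $\bu$, the variable $\bu^t\bY$ is Cauchy with center
$m=\bu^t\by$ and scale $\sigma=\sqrt{\bu^tS\bu}$, and
$m^2+\sigma^2=\bu^t\Gamma\bu=:s$. If $\sigma=0$, then
$R(H^\pm(\Gamma,\bu))=1$. Otherwise
\[
R\big(H^-(\Gamma,\bu)\big)=\frac1\pi\left(\arctan\frac{\sqrt s-m}{\sigma}
+\arctan\frac{\sqrt s+m}{\sigma}\right)=\frac12,
\]
since the two arguments are positive with product $1$. Thus
$D(\Gamma,R)\geq1/2$.

As $[a,b]$ is interior to $J_\eps$, there is $\eta\in(0,\eps)$ with
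$(1-\eps)\min\{G(a),1-G(b)\}+\eps-\eta\geq d$. Set
\[
P=(1-\eps)P_0+(\eps-\eta)\delta_{\bx}+\eta R .
\]
By the choice of $\eta$, the four inequalities in the proof of Lemma
\ref{attain} still hold when the mass at $\bx$ is $\eps-\eta$. Adding the
contribution of $R$ gives $D(\Gamma,P)\geq d+\eta/2$.

(ii) \emph{The deepest matrices.} Let $A\in M(P)$, so that
$D(A,P)\geq d+\eta/2$. Then $\bv^tA\bv=\beta$, for otherwise one of the sets
$H^\pm(A,\bv)$ would miss $L$ and have probability less than $d$. In particular,
$\lambda_p(A)\leq\beta\leq\lambda_1(A)$.

Put $c=\bw^tA\bv/\sqrt\beta$ and $\bu_h=\bv+h\bw$. For each $\bz\in L$,
\[
(\bu_h^t\bz)^2-\bu_h^tA\bu_h=2h\sqrt\beta\,(\bw^t\bz-c)+O(h^2).
\]
So each $\bz\in L$ with $\bw^t\bz>c$ lies outside $H^-(A,\bu_h)$ for all small
$h>0$. Suppose that $c<\kappa$. Then $\bx$ is such a point, and
$\Pr(\bw^t\bY\leq c)<1/2$ because $\bw^t\bY$ has center $\kappa$. Moreover,
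$P_0(H^-(A,\bu_h))\to G(\beta)=1/2$ as $h\to0$. Fatou's lemma now gives
\[
D(A,P)\leq\limsup_{h\downarrow0}P\big(H^-(A,\bu_h)\big)
\leq d+\eta\Pr(\bw^t\bY\leq c)<d+\eta/2,
\]
a contradiction. Hence $c\geq\kappa$, and $\|A\bv\|^2\geq\beta^2+\beta\kappa^2$.

We finish as in the variance inequality of \citet{BhatiaDavis2000}. With
$\lambda_j=\lambda_j(A)$, the matrix $(\lambda_1I-A)(A-\lambda_pI)$ is positive
semidefinite. Evaluating its quadratic form at $\bv$ yields
\[
(\lambda_1-\beta)(\beta-\lambda_p)\geq\|A\bv\|^2-\beta^2
\geq\beta\kappa^2=(b-\beta)(\beta-a),
\]
as claimed. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{selection}.}
Let $\eps<1/3$ and $P\in\Pe$. Each map $\Gamma\mapsto P(H^\pm(\Gamma,\bu))$ is
upper semicontinuous, and hence so is their infimum $D(\cdot,P)$. By the proof of
Lemma \ref{confine}, the matrices of depth at least $d$ include $\beta I$ and lie
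in the compact set of symmetric matrices with eigenvalues in $[a_\eps,b_\eps]$.
Therefore $M(P)\neq\emptyset$.

The case $\eps=0$ is immediate. For $0<\eps<1/3$, Lemma \ref{confine} gives the
upper bounds on both biases. Apply Lemma \ref{force} with $a\downarrow a_\eps$
and $b\uparrow b_\eps$, taking $A=\hat\Gamma(P)$. The nonnegative factors
$\lambda_1(A)-\beta$ and $\beta-\lambda_p(A)$ are at most $b_\eps-\beta$ and
$\beta-a_\eps$, and their product tends to the product of these positive bounds.
Hence $\lambda_1(A)\to b_\eps$ and $\lambda_p(A)\to a_\eps$, which proves Theorem
\ref{curve} for $\hat\Gamma$. Finally, $\Pe$ increases with $\eps$, while
$a_\eps\to0$ and $b_\eps\to\infty$ as $\eps\uparrow1/3$. Both biases of
$\hat\Gamma$ are therefore infinite for $\eps\geq1/3$. \hfill$\square$

\end{document}
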